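\documentclass[reprint,amsmath,amssymb,aps,prx,nofootinbib,floatfix]{revtex4-2}
\usepackage{amsthm,braket}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{main_res}{Main result}
\newcommand{\Ttot}{T_{\mathrm{tot}}}
\newcommand{\Ncop}{N_{\mathrm{copies}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Heisenberg-limited Hamiltonian learning with virtual $Z$ kicks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A local Hamiltonian on $N$ qubits can be learned from product states, single-qubit measurements and Zeno kicks made of $Z$ rotations, which many devices perform in software. The guarantee of Franceschetto \emph{et al.} for this scheme needs a total evolution time of order $\epsilon^{-2}\log N$ for precision $\epsilon$. Known many-body protocols that reach the Heisenberg limit use transverse or entangling control. We show that $Z$ kicks alone learn the Hamiltonian of every local patch in time $O(\epsilon^{-1}\log N)$, up to conjugation by a diagonal unitary. Fixing this unitary to accuracy $\xi$ raises the optimal time to $\Theta(\epsilon^{-1}\xi^{-1}\log N)$. It follows that $Z$ kicks learn all coefficients of a Pauli model at the Heisenberg limit if and only if terms that flip the same qubits commute, as they do in every real Hamiltonian. For arbitrary models of bounded degree, even with an unknown interaction graph, allowing $m\lesssim1/\epsilon$ physical pulses per run gives the optimal time $\Theta(\epsilon^{-2}(m+1)^{-1}\log N)$. The kick rate is independent of $N$ and grows as an arbitrarily small power of $1/\epsilon$.
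\end{abstract}

\maketitle

\section{Introduction}

Hamiltonian learning asks for the interactions of a quantum system, given access to its dynamics. It is a basic step in calibrating quantum processors and in checking that a simulator realizes the intended model. Its cost depends on the control available during the evolution. Without control, the coefficients of a local Hamiltonian on $N$ qubits can be found to precision $\epsilon$ in total evolution time $O(\epsilon^{-2}\log N)$ \cite{HKT}, and the exponent of $\epsilon$ cannot be improved in general \cite{DOS}. With control, the time drops to the Heisenberg limit $O(\epsilon^{-1}\log N)$ \cite{HTFS}.

The Heisenberg-limited many-body protocols that we know of all drive transitions between computational basis states. They use fast Pauli pulses \cite{HTFS}, entangling operations \cite{DOS,BLMT}, or fields and rotations along all three axes \cite{SLMT,ST}. Rotations about $Z$ are often much cheaper. When the interactions are generated by phase-referenced drives, they are \emph{virtual} gates, carried out by updating a phase in software \cite{McKay}.

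Franceschetto, Pagliaro, Pereira, Zambrano and Ac\'in \cite{FPPZA} built a protocol on this observation and ran it on 109 qubits. Frequent $Z$ kicks isolate small patches through the quantum Zeno effect, and process tomography is applied to each patch. Their main theorem, at constant evolution time per run, asks for $O(\epsilon^{-2}\log N)$ copies and $O(N^2/\epsilon)$ kicks in every run. Its error bound also contains a projection term that is known only after the experiment. This leaves open whether virtual kicks can reach the Heisenberg limit.

We answer this question. Virtual kicks commute with every diagonal unitary $G$, so they cannot amplify the difference between $H$ and $GHG^\dagger$. We prove that on each patch this is the only obstruction. Everything else is learned at the Heisenberg limit, with no assumption of genericity and no lower bound on the couplings. We then find the optimal cost of removing the remaining ambiguity, both by sampling and by a limited number of physical pulses.

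Section~\ref{sec:prelim} sets up the problem and the tools. Section~\ref{sec:protocol} describes the protocol, and Section~\ref{sec:bounds} states the upper and lower bounds. Section~\ref{sec:discussion} compares them with earlier work. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

The unknown Hamiltonian is
\begin{equation}
H=\sum_{P\in\mathcal P}c_PP,\qquad |c_P|\le1,
\end{equation}
where $\mathcal P$ is a set of non-identity Pauli strings. Each string acts on at most $k$ qubits, and at most $d$ strings act on any qubit. This covers geometrically local Hamiltonians in every dimension. Two qubits are adjacent if some string acts on both, and $S_r$ is the set of qubits within distance $r$ of a set $S$. A \emph{patch} is a set $S$ of at most $n$ qubits. Freezing the other qubits in $\ket0$ leaves the traceless patch Hamiltonian
\begin{equation}
H_S=\sum_{P:\,\supp P\cap S\ne\emptyset}c_P\bra{0_{S^c}}P\ket{0_{S^c}}.
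\end{equation}

A \emph{run} prepares a product state, evolves it under $H$ with interruptions by instantaneous layers of single-qubit gates, and measures each qubit. A layer of $Z$ rotations is a \emph{kick}, and any other layer is a \emph{pulse}. The settings of a run are fixed before it starts and may depend on earlier runs. We write $\Ncop$ for the number of runs and $\Ttot$ for the sum of their durations, both in the worst case.

Throughout, $\delta\le1/100$ is the failure probability, $\gamma\in(0,1]$ is an arbitrary fixed exponent, and
\begin{equation}
\ell=\ln(N/\delta),\qquad p=\lceil1/\gamma\rceil .
\end{equation}
Constants depend only on $k,d,n,\gamma$. Unmarked norms are operator norms.

\subsection{Selective Zeno effect via $Z$ kicks}

Kicks confine the dynamics by averaging $H$ over a group \cite{FLP}. We choose a group that preserves a single flip pattern, and we raise the order of the averaging by concatenation \cite{KL}.

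Give each qubit $j$ a color $\chi(j)\in\{1,\dots,Q\}$, with $Q$ constant. For $q\in\{0,\pm1\}^Q$ let $\Gamma_q=\{z\in\mathbb Z_4^Q:z\cdot q=0\}$, and let $g_z=\bigotimes_j\mathrm{diag}(1,i^{z_{\chi(j)}})$. Fix a list of length $4^Q$ in which all elements of $\Gamma_q$ occur equally often. With products taken along this list, define
\begin{equation}\label{eq:block}
B_0=e^{-i\tau H},\qquad B_{j+1}=\prod_z g_z^\dagger B_jg_z .
\end{equation}
We call $B_p$ a $(q,\tau)$-\emph{block}. It consists of $L=4^{Qp}$ free evolutions of length $\tau$, separated by kicks. We say that $\chi$ \emph{resolves} $S$ if it is injective on $S_{2p}$. In that case we take $q$ to be supported on $\chi(S)$ and regard it as a vector in $\{0,\pm1\}^S$.

\begin{lemma}\label{lem:zeno}
Let $\chi$ resolve $S$. For each $q$ there is a polynomial $h_q(\tau)$ of degree less than $p$, whose coefficients are Hermitian operators on $S$ of norm $O(1)$, with the following properties.

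(i) The entry $\bra yh_q(\tau)\ket x$ vanishes unless $y-x\in\{0,\pm q\}$. On these entries $h_q(0)$ agrees with $H_S$.

(ii) Prepare $S_p\setminus S$ in $\ket0$. Apply on $S_{2p}$ any sequence of $(q,\tau)$-blocks of total duration $t$, with $\tau\le\bar\tau$ and $\bar\tau$ below a constant. Between blocks, allow layers that are diagonal on $S_p\setminus S$. Outside $S_{2p}$, allow arbitrary single-qubit gates at any time. Then the channel on $S$ is within $O(t\bar\tau^p)$, in diamond norm, of the unitary channel obtained by replacing each block with $e^{-iL\tau h_q(\tau)}$.
\end{lemma}

A \emph{transition} is a pair $e=(x,y)$ of distinct basis states of $S$. Its \emph{coupling} is $b_e=\bra yH_S\ket x$. For $q=y-x$, neither $y+q$ nor $x-q$ is a bit string, so $h_q$ preserves the span of $\ket x$ and $\ket y$. We view this span as a qubit with Pauli matrices $\sigma_1,\sigma_2,\sigma_3$, where $\sigma_3\ket x=\ket x$. A kick on one site where $x$ and $y$ differ implements $e^{i\phi\sigma_3}$. Up to a phase, a block implements $w_1(\tau)=e^{-iL\tau h(\tau)}$, where $h$ is the traceless part of $h_q$ on the span.

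The coupling in $h(\tau)$ is $b_e+O(\tau)$. The correction has an unknown phase and can dominate a weak coupling. In that case $|b_e|$ cannot be recovered stably from measured moduli. We make the correction proportional to $b_e$ by a composition in the spirit of Ref.~\cite{Yoshida}:
\begin{equation}\label{eq:corrected}
w_j(\tau)=w_{j-1}(\tau)^{2^j}\,\sigma_3\,w_{j-1}(2\tau)\,\sigma_3,\quad 2\le j\le p .
\end{equation}
This \emph{corrected block} $w_p$ uses only kicks and forward evolution.

\begin{lemma}\label{lem:corrected}
For $\tau$ below a constant, $w_p(\tau)=e^{-i\tau\tilde h(\tau)}$ with $\tilde h$ traceless, $\|\tilde h\|=O(1)$ and
\begin{equation}\label{eq:relative}
\tilde b_e(\tau):=\bra y\tilde h(\tau)\ket x=\alpha b_e\bigl(1+\tau r_e(\tau)\bigr)+O(\tau^p).
\end{equation}
Here $\alpha=L\prod_{j=2}^p(2^j-2)$, and $r_e$ is a complex polynomial of degree less than $p$ with coefficients $O(1)$.
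\end{lemma}

The remaining dependence on $\tau$ is removed by Richardson extrapolation, which Ref.~\cite{ST} also uses for Hamiltonian learning. If $f$ has a bounded $p$th derivative, its $p$th finite difference gives
\begin{equation}\label{eq:richardson}
f(0)=\sum_{j=1}^p(-1)^{j-1}\binom pj f(j\tau_*)+O(\tau_*^p).
\end{equation}
The weights are bounded integers, so the formula also applies to angles known modulo $2\pi$.

\subsection{Process tomography and phase estimation}

A patch has constant dimension. By linear inversion and Hoeffding's inequality, $O(\eta^{-2}\ln(1/\delta'))$ runs with Pauli preparations and measurements give every entry of its channel to precision $\eta$, except with probability $\delta'$. If the patch evolves by $w\in SU(2)$ on a transition, this determines the Bloch rotation $R(w)\in SO(3)$ to precision $O(\eta)$.

A \emph{ladder} of height $2^J$ performs tomography on $w^{2^j}$ for $j=0,\dots,J$. We allow rung $j$ to fail with probability $\delta'2^{j-J-1}$. At constant precision, a ladder then takes $O((J+1)^2\ln(1/\delta'))$ runs and $O(2^J\ln(1/\delta'))$ uses of $w$. We need the following form of robust phase estimation \cite{KLY}.

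\begin{lemma}\label{lem:ladder}
In each case below, suppose that the given data have error at most $1/4$ for $j=0,\dots,J$, and error at most $\eta\le1/4$ for $j=J$. Then the target can be found with error $O(2^{-J}\eta)$.

(a) The data are $e^{i2^j\omega}$. The target is $\omega$ modulo $2\pi$.

(b) The data are $R(Vu)^{2^j}$, where $V,u\in SU(2)$, $V$ is known, $|\Tr V|\le\sqrt2$ and $\|u-\mathbb I\|\le1/10$. The target is $\Tr(Vu)$.

(c) The data are $R(e^{-i\theta\,\mathbf n\cdot\sigma})^{2^j}$, where $0\le\theta\le1/5$ and the unit vector $\mathbf n$ is unknown. The target is $\theta$.
\end{lemma}

A \emph{step} repeats a block, or a corrected block, $\lfloor s_0/\tau\rfloor$ times. The constant $s_0$ is chosen so that the resulting $u\in SU(2)$ obeys $\|u-\mathbb I\|\le1/10$. A step lasts a time $\Theta(1)$.

\section{Protocol overview}\label{sec:protocol}

It helps to picture $H_S$ as a hopping Hamiltonian whose sites are the basis states of $S$. Conjugation by a diagonal unitary is then a gauge transformation. The gauge-invariant data are the diagonal entries, the moduli $|b_e|$, and the \emph{fluxes} $\sum_e\arg b_e$ around cycles of transitions. The protocol amplifies all three coherently.

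In preprocessing, the patches are grouped into a constant number of batches. Patches in the same batch have disjoint neighborhoods $S_{2p}$, so they can follow different kick sequences in the same run.

Data are taken in three rounds. The first measures detunings. The second cancels the detuning of each transition with kicks and measures its Rabi frequency. The third uses the transitions calibrated in this way as swap gates, so that the unknown Hamiltonian supplies the transverse control that the kicks lack. A basis state is carried many times around a cycle, in one direction and then in the other. Comparing the two directions cancels the dynamical phases and leaves the flux.

Postprocessing extrapolates to $\tau=0$ and fixes the gauge on a spanning forest of maximum weight. With this choice, each remaining coupling $b$ is the weakest one on its cycle. One turn around the cycle takes time $O(1/|b|)$, and the flux is needed only to precision $\epsilon/|b|$. The cost is therefore $O(1/\epsilon)$ however weak the coupling is. Algorithm~\ref{alg} summarizes the procedure.

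\begin{algorithm}
\caption{Learning patches with $Z$ kicks}\label{alg}
\KwIn{Terms $\mathcal P$, patches, precisions $\epsilon\le\xi$}
Group the patches into batches and set $\tau_*=\Theta(\epsilon^{1/p})$\;
\For{each batch, at spacings $\tau=\tau_*,2\tau_*,\dots,p\tau_*$}{
Round 1: measure diagonal entries and detunings\;
Round 2: measure the moduli on resonance\;
Choose a maximum spanning forest of the transitions with modulus above $\epsilon/\xi$\;
Round 3: measure the phases of the couplings directly, and amplify the flux of each cycle closed by an edge outside the forest\;
}
Extrapolate to $\tau=0$ and assemble the matrices\;
\KwOut{An estimate $\hat H_S$ for each patch}
\end{algorithm}

\section{Performance guarantees}\label{sec:bounds}

We first treat the patches. The theorem separates the precision $\epsilon$ of the gauge-invariant part from the precision $\xi$ of the gauge.

\begin{theorem}\label{thm:patch}
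Let $\mathcal P$ be known, and take any family of patches in which each qubit lies in at most $n$ patches. Let $0<\epsilon\le\xi\le1/10$. There is a three-round protocol without pulses that outputs Hermitian matrices $\hat H_S$ with the following property. With probability at least $1-\delta$, for every patch there is a diagonal unitary $G_S$ such that
\begin{equation}\label{eq:guarantee}
\|\hat H_S-G_SH_SG_S^\dagger\|\le\epsilon,\qquad\|G_S-\mathbb I\|\le\xi .
\end{equation}
Its cost is
\begin{equation}
\Ttot=O\Bigl(\frac{\ell}{\epsilon\xi}\Bigr),\quad
\Ncop=O\Bigl(\frac{\ell}{\xi^2}+\ell\ln^2\frac1\epsilon\Bigr).
\end{equation}
Consecutive kicks are separated by a time $\Omega(\epsilon^\gamma)$.
\end{theorem}

At constant $\xi$ this is the Heisenberg limit, with polylogarithmically many copies. An error in the gauge does not grow with time, which leads to a bound on the patch channel.

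\begin{corollary}\label{cor:channel}
Let $T\ge1$ and $0<\eta\le1/2$. Without pulses, and with probability at least $1-\delta$, the channels of $e^{-itH_S}$ can be learned to diamond distance $\eta$, for all patches and all $|t|\le T$ at once. This takes $O(\ell\eta^{-2}+\ell\ln^2(T/\eta))$ copies and $O(\ell\,T^{1+\gamma}\eta^{-2-\gamma})$ kicks in total.
\end{corollary}

For the single time $T$, Theorem~1 of Ref.~\cite{FPPZA} prescribes a total of order $\ell N^2T^2\eta^{-3}$ kicks when $\|H\|=\Theta(N)$. Our estimate is unitary by construction, so no projection term appears.

We now turn to the global coefficients. The \emph{flip set} of a Pauli string is the set of qubits on which it is $X$ or $Y$. Call $\mathcal P$ \emph{compatible} if any two of its strings with the same flip set commute. Real Hamiltonians have compatible terms. Examples are the Heisenberg and Rydberg models with finite range, and the Ising chain used in the experiment of Ref.~\cite{FPPZA}.

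\begin{main_res}
Let $\epsilon\le1/10$. Consider the task of estimating every coefficient of $H$ to within $\epsilon$, with probability at least $1-\delta$.

(a) If $\mathcal P$ is known and compatible, the task is solved without pulses, with $\Ttot=O(\ell/\epsilon)$ and $\Ncop=O(\ell\ln^2(1/\epsilon))$.

(b) If $\mathcal P$ is not compatible, every protocol without pulses needs $\Ttot=\Omega(\epsilon^{-2})$ and $\Ncop=\Omega(\epsilon^{-2})$.

(c) Let $\mathcal P$ be arbitrary and unknown, and let $0\le m\le1/\epsilon$ be an integer. The task is solved by a non-adaptive protocol with single-qubit Clifford layers, at most $m$ pulses per run, and
\begin{align}
\Ttot&=O\Bigl(\frac{\ell}{(m+1)\epsilon^2}\Bigr),\\
\Ncop&=O\Bigl(\frac{\ell}{(m+1)^2\epsilon^2}+\ell\ln^2(m+2)\Bigr).
\end{align}
Each run lasts $O(m+1)$, and pulses are separated by a time $\Omega(1)$.

In (a) and (c), kicks are separated by a time $\Omega(\epsilon^\gamma)$.
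\end{main_res}

The evolution times in Theorem~\ref{thm:patch} and in part (c) are optimal, including the factor $\ell$. The numbers of copies are optimal apart from the additive polylogarithmic terms.

\begin{theorem}\label{thm:lower}
The following bounds hold for adaptive protocols with arbitrarily fast kicks, already for $\mathcal P=\{X_j,Y_j\}_{j=1}^N$.

(a) Without pulses, achieving Eq.~\eqref{eq:guarantee} on all single-qubit patches with probability $1-\delta$ requires $\Ttot=\Omega(\ell/\epsilon\xi)$ and $\Ncop=\Omega(\ell/\xi^2)$.

(b) With at most $m$ pulses per run and $m+1\le1/(3\epsilon)$, the task of the main result requires $\Ttot=\Omega(\ell(m+1)^{-1}\epsilon^{-2})$ and $\Ncop=\Omega(\ell(m+1)^{-2}\epsilon^{-2})$.
\end{theorem}

The lemmas are proved in Appendix~\ref{app:lemmas}, the upper bounds in Appendices~\ref{app:patch} and~\ref{app:global}, and the lower bounds in Appendix~\ref{app:lower}.

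\section{Discussion and Conclusion}\label{sec:discussion}

Product states, single-qubit measurements and virtual $Z$ gates, the resources of Ref.~\cite{FPPZA}, suffice for Heisenberg-limited learning of all gauge-invariant data of a patch. For compatible models they suffice for all coefficients. For other models, Theorem~\ref{thm:lower} shows that the time $O(\ell/\epsilon)$ can require $\Omega(1/\epsilon)$ physical pulses in a run, and this many are enough.

The closest many-body protocol is that of Huang, Tong, Fang and Su \cite{HTFS}. It reaches $\Ttot=O(\ell/\epsilon)$ for known terms, with of order $\epsilon^{-3/2}$ pulses in its longest runs. Part (a) of the main result needs no pulses. Part (c), with $m=\Theta(1/\epsilon)$, needs $O(1/\epsilon)$ pulses and $O(\epsilon^{-1-\gamma})$ layers of any kind per run, and it does not need to know the terms. Bakshi, Liu, Moitra and Tang \cite{BLMT} learn unknown terms in the same total time with layers at a constant rate, but their protocol is adaptive and its layers are entangling.

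More recently, Shin, Lee, Marvian and Tong \cite{SLMT} extended the static-field method of Ref.~\cite{BZMT} to lattices of dimension $\mathsf d$. They obtain the time $O(\epsilon^{-1}\ell^2\log^{\mathsf d}(1/\epsilon))$, using fields of polylogarithmic strength along all three axes. Like Lemma~\ref{lem:zeno}, their analysis avoids a dependence on $N$ by controlling a neighborhood of each probe. The single-qubit protocol of Shin and Tong \cite{ST} needs no degree bound, but for extensive Hamiltonians both its time and its control rate grow at least linearly with $N$.

The two-level ingredients of our protocol come from gate calibration. Floquet calibration \cite{Arute} amplifies the parameters of a gate with interleaved $Z$ rotations. It is known that an off-diagonal phase escapes this amplification and that transverse pulses help \cite{Gross}. Diagonal gauge freedom also appears when preparations and measurements are restricted to the computational basis \cite{Gong}. What we add is the isolation of transitions with a multiplicative error inside a many-body system, and the amplification of fluxes. Lower bounds from unitarily equivalent Hamiltonians, including trade-offs with the number of control operations, appear in Refs.~\cite{DOS,BZMT}. Theorem~\ref{thm:lower} follows that idea, leaves the kicks uncounted, and adds the factor $\ln N$.

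The results have limitations. The kick rate $\epsilon^{-\gamma}$ is higher than the constant rate of Ref.~\cite{BLMT} and the polylogarithmic field strength of Ref.~\cite{SLMT}, both of which rely on non-diagonal control. Our constants grow very quickly with $1/\gamma$, and an experiment would need shorter blocks tailored to its lattice. We assume ideal gates. Finally, Theorem~\ref{thm:patch} gives one gauge per patch. Whether these gauges can be merged into a global one at the same cost remains open, as does the smallest kick rate compatible with the time $O(\ell/\epsilon)$.

\appendix

\section{Proofs of the lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:zeno}]
\emph{Light cone.} Let $A$ be supported in $S_p$, with $\|A\|\le1$. Let $B$ be the unitary of one block, including the gates applied outside $S_{2p}$. In the frame that follows the gates, the terms of $H$ depend on time but keep their supports and norms. At the end of the block, this frame agrees with the original one on $S_{2p}$. The $j$th term of the Dyson series of $B^\dagger AB$ is an integral of $j$-fold commutators, so its norm is at most
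\begin{equation}
\frac{(L\tau)^j}{j!}\prod_{l=0}^{j-1}2d\,(|S_p|+lk)\le(C\tau)^j
\end{equation}
for a constant $C$. For $j\le p$, only terms of $H$ supported in $S_{2p}$ contribute. Let $H'$ be their sum, and define $B_j'$ by Eq.~\eqref{eq:block} with $H'$ in place of $H$. Then
\begin{equation}\label{eq:cone}
B^\dagger AB=B_p'^\dagger AB_p'+O(\tau^{p+1}).
\end{equation}

\emph{Symmetry.} Since $\|H'\|=O(1)$, the function $i\log B_j'$ is analytic and bounded on a complex disc of constant radius. We claim that its Taylor coefficients up to order $j$ commute with all $g_z$, $z\in\Gamma_q$. This is trivial for $j=0$. Suppose that $i\log B_j'=K'+\tau^{j+1}E+O(\tau^{j+2})$, with $K'=O(\tau)$ invariant. The Baker--Campbell--Hausdorff (BCH) formula gives
\begin{equation}
i\log B_{j+1}'=4^QK'+\tau^{j+1}\sum_zg_z^\dagger Eg_z+O(\tau^{j+2}),
\end{equation}
which proves the claim. Let $K$ be the Taylor polynomial of $i\log B_p'$ of degree $p$. It is Hermitian and invariant, and $B_p'=e^{-iK}+O(\tau^{p+1})$. Its linear term is $L\tau$ times the group average of $H'$. By BCH, $K$ is a combination of nested commutators of at most $p$ rotated terms. Hence every Pauli string in $K$ has a support of diameter at most $p$.

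\emph{Confinement.} Write $K=K_S+K_{\rm out}$, where $K_S$ collects the strings that meet $S$. Then $K_S$ is supported in $S_p$. Both parts are invariant, because conjugation by $g_z$ preserves supports.

Since $\chi$ is injective on $S_{2p}$, conjugation by $g_z$ multiplies a matrix unit $\ket y\!\bra x$ on $S_{2p}$ by $i^{z\cdot(y-x)}$. This equals $1$ on all of $\Gamma_q$ exactly when $y-x\in\mathbb Z_4q$. The entries of $y-x$ lie in $\{0,\pm1\}$, so the condition reads $y-x\in\{0,\pm q\}$.

Let $\mathcal A$ be the algebra of operators on $S_p$ that are diagonal on $S_p\setminus S$. As $q$ is supported in $S$, we conclude that $K_S\in\mathcal A$, and that $K_{\rm out}$ is diagonal and commutes with $\mathcal A$. For $A\in\mathcal A$, Eq.~\eqref{eq:cone} becomes
\begin{equation}\label{eq:oneblock}
B^\dagger AB=e^{iK_S}Ae^{-iK_S}+O(\tau^{p+1}),
\end{equation}
and the main term lies in $\mathcal A$ again.

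Set $L\tau h_q(\tau)=\bra0K_S\ket0$, with the expectation taken on $S_p\setminus S$. Property (i) follows from the selection rule and the form of the linear term. For (ii), note that the layers between blocks also preserve $\mathcal A$. We can therefore evolve an observable on $S$ by applying Eq.~\eqref{eq:oneblock} block by block, and the errors add up to $O(t\bar\tau^p)$. The map $A\mapsto\bra0A\ket0$ is multiplicative on $\mathcal A$, so the main term gives the stated unitary. Finally, all norms on maps of a patch are equivalent up to constants.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corrected}]
As above, $i\log w_j(\tau)$ is analytic and bounded on a disc of constant radius, and it vanishes at $\tau=0$. Let $f_j(\tau)$ be its $(y,x)$ entry. Conjugation by $\sigma_3$ reverses the sign of this entry, so $f_j'(0)=(2^j-2)f_{j-1}'(0)$. Thus $f_p'(0)=\alpha b_e$.

By BCH, each Taylor coefficient of $f_p$ is a fixed polynomial in the real Pauli components of the coefficients of $h$. Treat these components as free variables, and suppose that $b_e=0$. We show that $f_j=O(\tau^{j+1})$. This holds for $j=1$. Let $f_{j-1}=\kappa\tau^j+O(\tau^{j+1})$. Every nonzero commutator in the BCH series of Eq.~\eqref{eq:corrected} contains an off-diagonal factor $O(\tau^j)$ and another factor $O(\tau)$. Therefore
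\begin{equation}
f_j=2^j\kappa\tau^j-\kappa(2\tau)^j+O(\tau^{j+1})=O(\tau^{j+1}).
\end{equation}
So the coefficients of $f_p$ up to order $p$ vanish identically when $b_e=0$. They are polynomials in bounded variables, hence $O(|b_e|)$ in general. Dividing $f_p$ by $\tau$ gives Eq.~\eqref{eq:relative}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
In each case, output the target of any candidate that satisfies the hypotheses and fits the data within the stated errors. The true value is such a candidate. Primes will denote the chosen one.

We use the following fact. Suppose that $|e^{i2^j\varphi}-1|\le1$ for all $j\le J$, and that this quantity is at most $4\eta$ for $j=J$. Each $2^j\varphi$ then lies within $\pi/3$ of $2\pi\mathbb Z$, so its distance from $2\pi\mathbb Z$ doubles with $j$. Hence $\varphi$ is within $2\pi\eta2^{-J}$ of $2\pi\mathbb Z$. Taking $\varphi=\omega-\omega'$ proves (a).

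Now let $R,R'$ be rotations by $\vartheta,\vartheta'$ about axes with $\mathbf n\cdot\mathbf n'\ge0$. Their circularly polarized eigenvectors $\psi,\psi'\in\mathbb C^3$, with eigenvalues $e^{-i\vartheta}$ and $e^{-i\vartheta'}$, have overlap of modulus $(1+\mathbf n\cdot\mathbf n')/2\ge1/2$. Evaluating $\bra{\psi'}(R^M-R'^M)\ket\psi$ gives
\begin{equation}
|e^{iM(\vartheta-\vartheta')}-1|\le2\|R^M-R'^M\|.
\end{equation}
The fact above therefore applies to $\varphi=\vartheta-\vartheta'$.

For (b), write $Vu=\cos(\vartheta/2)-i\sin(\vartheta/2)\,\mathbf n\cdot\sigma$ with $0<\vartheta<2\pi$. As unit quaternions, $Vu$ and $Vu'$ are within $1/10$ of $V$, whose vector part has length at least $1/\sqrt2$. So $\mathbf n\cdot\mathbf n'>0$ and $|\vartheta-\vartheta'|<\pi$, and (b) follows. For (c), replace $(\mathbf n',\theta')$ by $(-\mathbf n',-\theta')$ if necessary. We obtain a bound on $|\theta-\theta'|$ or on $\theta+\theta'$, and either suffices.
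\end{proof}

\section{Proof of Theorem~\ref{thm:patch} and its corollary}\label{app:patch}

It suffices to obtain errors $O(\epsilon)$ and $O(\xi)$ when $\xi$ is below a small constant, which is chosen last. Dividing both parameters by a constant then gives the theorem.

Set $\tau_*=\epsilon^{1/p}$. Every experiment is performed at each spacing $\tau\in\{\tau_*,\dots,p\tau_*\}$. By Lemma~\ref{lem:zeno}, a run of duration $t$ has a Zeno error $O(t\epsilon)$. The calibration errors below are also $O(t\epsilon)$. We stop each ladder at a duration $\Theta(c/\epsilon)$, where the constant $c$ is small compared with the constants of the preceding rounds. These errors then fit within the tolerance of Lemma~\ref{lem:ladder}. We describe one patch, assuming that all tomographic estimates succeed, and treat parallel execution at the end.

\emph{Round 1: detunings.} Fix a transition, and let $u=u_0-i\mathbf u\cdot\sigma$ be a step made of corrected blocks. We have
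\begin{equation}
\Tr\bigl(e^{\pm i\pi\sigma_3/4}u\bigr)=\sqrt2\,(u_0\pm u_3).
\end{equation}
Lemma~\ref{lem:ladder}(b) therefore gives $u_0$ and $u_3$ to $O(\epsilon)$.

Apply the same procedure to steps made of $(0,\tau)$-blocks, which are diagonal. It gives the differences of the diagonal entries of $h_0(\tau)$. By Eq.~\eqref{eq:richardson} and $\Tr H_S=0$, we obtain the diagonal of $H_S$ to $O(\epsilon)$.

\emph{Round 2: moduli.} Write $u_1+iu_2=e^{i\beta}\sin\theta$ with $0\le\theta\le1/5$. The step is $u=e^{-is\tilde h}$ with a known $s=\Theta(1)$, so
\begin{equation}\label{eq:btheta}
\tilde b_e(\tau)=e^{i\beta}\sin\theta\;\frac{\arcsin|\mathbf u|}{s|\mathbf u|}.
\end{equation}
Let $\sigma(\beta)=\sigma_1\cos\beta+\sigma_2\sin\beta$. With $\phi=\arctan(u_3/u_0)$,
\begin{equation}
v:=e^{i\phi\sigma_3/2}\,u\,e^{i\phi\sigma_3/2}=e^{-i\theta\sigma(\beta)}.
\end{equation}
Round 1 lets us implement $v$ with error $O(\epsilon)$. Lemma~\ref{lem:ladder}(c) then gives $\hat\theta\in[0,1/5]$ with $\hat\theta=\theta+O(\epsilon)$.

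The last factor in Eq.~\eqref{eq:btheta} is a smooth function of $|\mathbf u|^2=\sin^2\theta+u_3^2$, so we know $|\tilde b_e(\tau)|$ to $O(\epsilon)$. By Lemma~\ref{lem:corrected}, it equals $\alpha|b_e|\,|1+\tau r_e(\tau)|+O(\epsilon)$. The function $|1+\tau r_e(\tau)|$ has bounded derivatives near zero. Extrapolation thus gives
\begin{equation}
a_e=|b_e|+O(\epsilon).
\end{equation}
Call $e$ \emph{strong} if $a_e\ge\epsilon/\xi$. Since $\xi$ is small, the numbers $a_e$, $|b_e|$, $\theta$ and $\hat\theta$ of a strong transition agree up to constant factors.

\emph{Round 3: direct phases.} Let $M=\lceil\frac1{10}\min(1/\hat\theta,\xi/\epsilon)\rceil$. Then $M\le2\xi/\epsilon$ and $M\theta\le1/2$. The density matrix of $v^M\ket x$ has $(y,x)$ entry $-\frac i2e^{i\beta}\sin(2M\theta)$. We estimate it to $O(\xi)$ from $O(\ell/\xi^2)$ runs. This is possible because runs of duration $O(\xi/\epsilon)$ have systematic errors $O(\xi)$. The phase of the estimate gives $\hat\beta$ with
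\begin{equation}\label{eq:phase}
\theta\,|e^{i\hat\beta}-e^{i\beta}|=O(\xi/M)=O(\xi\hat\theta+\epsilon).
\end{equation}
Inserting $\hat\beta$ in Eq.~\eqref{eq:btheta} and extrapolating Eq.~\eqref{eq:relative}, we obtain
\begin{equation}\label{eq:direct}
\hat b_e=b_e+O(\xi|b_e|+\epsilon).
\end{equation}
For a strong transition, both $\beta$ and $\arg b_e$ are now known to $O(\xi)$.

\emph{Round 3: swaps.} Let $e$ be strong. From $v\sigma_3v=\sigma_3$ we get
\begin{multline}
v\,e^{i\phi_1\sigma_3}v=\cos\phi_1\cos2\theta+i\sigma_3\sin\phi_1\\
-i\sigma(\beta)\cos\phi_1\sin2\theta .
\end{multline}
Put $M'=\lceil\pi/(4\hat\theta)\rceil$, and choose $\phi_1$ with $\cos\phi_1\sin2\hat\theta=\sin(\pi/(2M'))$. Choose $\phi_2$ so that
\begin{equation}
v'=e^{i\phi_2\sigma_3}\,v\,e^{i\phi_1\sigma_3}v\,e^{i\phi_2\sigma_3}
\end{equation}
has a positive diagonal when $\theta=\hat\theta$. The outer rotations leave the off-diagonal entries unchanged, and neither angle depends on $\beta$. If $\theta=\hat\theta$, then $v'^{M'}=-i\sigma(\beta)$ exactly.

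The implemented sequence lasts $O(1/a_e)$. On the whole patch, it is within $O(\epsilon/a_e)$ of a unitary $\Pi_e$ that satisfies
\begin{equation}\label{eq:swap}
\Pi_e\ket x=\zeta_ee^{i\beta}\ket y,\qquad\Pi_e\ket y=\zeta_ee^{-i\beta}\ket x .
\end{equation}
The phase $\zeta_e$ and the action on the other basis states are unknown. We use the same sequence for both orientations of $e$. Reversing the orientation changes the signs of $\beta$ and $\arg b_e$.

\emph{Round 3: fluxes.} The strong transitions form a graph on the $D=2^{|S|}$ basis states. Choose a spanning forest that maximizes the sum of the $a_e$. A strong edge $e_*$ outside the forest closes an oriented cycle $e_1,\dots,e_l$, starting at some vertex $x_0$. By maximality, $a_{e_j}\ge a_*:=a_{e_*}$ for all $j$. Define
\begin{equation}
\Phi=\sum_j\arg b_{e_j},\qquad\Phi_\tau=\sum_j\beta_{e_j}(\tau).
\end{equation}
The products $W_+=\Pi_{e_l}\cdots\Pi_{e_1}$ and $W_-=\Pi_{e_1}\cdots\Pi_{e_l}$ have equal determinants. By Eq.~\eqref{eq:swap}, $W_\pm\ket{x_0}=\zeta e^{\pm i\Phi_\tau}\ket{x_0}$ with a common phase $\zeta$.

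The determinant provides a phase reference. The function
\begin{equation}
F(W)=\det\bigl(\overline{\bra{x_0}W\ket{x_0}}\;W\bigr)
\end{equation}
is a fixed polynomial in the entries of the channel of $W$. For every positive integer $\nu$ we have $|F(W_\pm^\nu)|=1$ and
\begin{equation}\label{eq:flux}
F(W_-^\nu)\,\overline{F(W_+^\nu)}=e^{2iD\nu\Phi_\tau}.
\end{equation}
Run ladders for $W_\pm$ up to $\nu=\Theta(ca_*/\epsilon)$, which is at least one because $a_*/\epsilon\ge1/\xi$. These runs last $O(c/\epsilon)$. Tomography at a small constant precision gives Eq.~\eqref{eq:flux} to within $1/4$. By Lemma~\ref{lem:ladder}(a), we learn $\Phi_\tau$ modulo $\pi/D$ to $O(\epsilon/a_*)$. The direct phases give $\Phi_\tau$ modulo $2\pi$ to $O(\xi)$, and this selects the correct branch.

Lemma~\ref{lem:corrected} shows that, modulo $2\pi$,
\begin{equation}
\Phi_\tau=\Phi+\sum_j\arg\bigl(1+\tau r_{e_j}(\tau)\bigr)+O(\epsilon/a_*).
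\end{equation}
The sum is smooth in $\tau$ and vanishes at zero. Equation~\eqref{eq:richardson} therefore gives $\hat\Phi=\Phi+O(\epsilon/a_*)$.

\emph{Assembly.} The diagonal of $\hat H_S$ comes from Round 1. A transition that is not strong gets the entry $\hat b_e$. A forest edge gets modulus $a_e$ and phase $\arg\hat b_e$. Any other strong edge gets modulus $a_*$ and the phase that makes the flux of its cycle equal to $\hat\Phi$.

Define $G_S$ to be $1$ at one root of each tree, including isolated vertices. Extend it along the forest so that $G_SH_SG_S^\dagger$ and $\hat H_S$ have the same phase on every forest edge. By Eq.~\eqref{eq:direct}, $\|G_S-\mathbb I\|=O(\xi)$.

We compare the two matrices entry by entry. On the diagonal and on forest edges they differ by $O(\epsilon)$. On the other strong edges they differ by $O(\epsilon)+a_*O(\epsilon/a_*)$, because fluxes are gauge invariant. On the remaining transitions they differ by $O(\xi|b_e|+\epsilon)$, which is $O(\epsilon)$ because $|b_e|=O(\epsilon/\xi)$. The dimension is constant, so Eq.~\eqref{eq:guarantee} follows.

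\emph{Parallel execution and cost.} Each neighborhood $S_{2p}$ meets only $O(1)$ others. Greedy coloring therefore splits the patches into $O(1)$ batches with disjoint neighborhoods. In a batch, color each neighborhood injectively. Lemma~\ref{lem:zeno} then applies to each patch, whatever kicks the others receive.

In Round 3, different patches need sequences of different lengths, all multiples of $L\tau$. We pad the shorter ones at the start with $(0,\tau)$-blocks, which act as a diagonal unitary $E$. This only multiplies the input $\ket x$ by a phase. It also cancels in Eq.~\eqref{eq:flux}, since $F(WE)=F(W)F(E)$ and both directions get the same padding. We align the flux ladders at their tops. The rung that lies $j$ places below the top then lasts $O(c2^{-j}/\epsilon)$ for every patch.

There are $O(N)$ patches, with $O(1)$ ladders and direct measurements each. Take $\delta'=\Theta(\delta/N)$ and apply a union bound, conditioning each round on the previous ones. The ladders cost $O(\ell/\epsilon)$ time and $O(\ell\ln^2(1/\epsilon))$ runs. The direct phases cost $O(\ell/\xi^2)$ runs of duration $O(\xi/\epsilon)$. Simultaneous kicks merge into one, and all others are at least $\tau_*\ge\epsilon^\gamma$ apart. This proves Theorem~\ref{thm:patch}. \qed

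\begin{proof}[Proof of Corollary~\ref{cor:channel}]
Take $\xi=\eta/6$ and $\epsilon=\xi/T$. For $|t|\le T$,
\begin{equation}
\|e^{-it\hat H_S}-e^{-itH_S}\|\le|t|\epsilon+2\|G_S-\mathbb I\|\le\eta/2 .
\end{equation}
The diamond distance is at most twice this. The number of kicks is $O(\Ttot\epsilon^{-\gamma})$.
\end{proof}

\section{Proof of the global upper bounds}\label{app:global}

\begin{proof}[Proof of part (a) of the main result]
Two strings with the same flip set commute exactly when their numbers of $Y$ factors have the same parity. A coupling $b_e$ receives contributions only from strings with one given flip set. For compatible $\mathcal P$, it is therefore known in advance to be real, or known to be imaginary.

For each $P\in\mathcal P$ take the patch $S=(\supp P)_1$. These patches have bounded size and overlap. Apply Theorem~\ref{thm:patch} with $\xi=1/10$. The entry $z$ of $\hat H_S$ that corresponds to $b_e$ obeys $|z-\omega b_e|\le\epsilon$, with $|\omega|=1$ and $|\omega-1|\le1/5$. If $b_e$ is real, output $|z|\operatorname{sgn}(\operatorname{Re}z)$. The error is at most $\epsilon$ if $|b_e|>2\epsilon$, and at most $5\epsilon$ otherwise. Imaginary couplings are treated in the same way.

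This gives $H_S$ to $O(\epsilon)$. Every term that overlaps $P$ is supported in $S$, so the coefficient of $P$ in $H_S$ is $c_P$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of part (c)]
Put $\epsilon'=c\epsilon$ for a small constant $c$, and $\tau_*=\epsilon'^{1/p}$. As the graph is unknown, we color the qubits independently and uniformly at random, as in color coding \cite{AYZ}. For $|S|\le k$, the size of $S_{2p}$ is bounded by a constant. For a large enough constant $Q$, the coloring thus resolves any given $S$ with probability at least $0.99$.

Go through all color sets $\mathcal C$ of size at most $k$, all nonzero $q$ supported in $\mathcal C$, and all $p$ spacings. Prepare the qubits with colors outside $\mathcal C$ in $\ket0$. Give all qubits of each color in $\mathcal C$ a common tomographic setting. Apply steps made of $(q,\tau)$-blocks to the whole system. After every step apply one fixed layer, chosen among the following three: $X$ on all colors in $\supp q$; $Z$ on one of these colors; or the product of these two.

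Consider any resolved $S$ with $\chi(S)=\mathcal C$, and any transition with $y-x=q$. Lemma~\ref{lem:zeno} applies, and the three layers act as $\sigma_1$, $\sigma_3$ and $\sigma_2$ up to phases. The experiments therefore realize ladders for $i\sigma_\mu u$, where $u$ is the step and $\Tr(i\sigma_\mu u)=2u_\mu$.

Take the largest height $2^J\le m+1$. The last layer can be absorbed in the measurement, so a run contains at most $m$ pulses. Measure the top rung to precision $(m+1)\epsilon'$ and the others to constant precision, with a small constant failure probability in total. The Zeno error is $O((m+1)\epsilon')=O(c)$. Lemma~\ref{lem:ladder}(b) gives each $u_\mu$, and hence $h(\tau)$, to $O(\epsilon')$. After extrapolation, we know $H_S$ to $O(\epsilon')$. For each fixed $S$, this holds with probability at least $3/4$ over the coloring and the outcomes.

One coloring costs $O((m+1)^{-1}\epsilon^{-2})$ time and $O((m+1)^{-2}\epsilon^{-2}+\ln^2(m+2))$ runs. For any non-identity string $P$, let $\kappa_P$ be its coefficient in $H_{\supp P}$. Repeat with $O(\ell)$ independent colorings and take medians. With probability $1-\delta$, all $O(N^k)$ numbers $\kappa_P$ of weight at most $k$ are then known to within some $\eta=O(\epsilon')$. Those of larger weight vanish.

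Set $c_P=0$ for $P\notin\mathcal P$, and let $Z_B=\prod_{j\in B}Z_j$. With $B$ ranging over sets disjoint from $\supp P$, the definition of $H_S$ and M\"obius inversion give
\begin{equation}
\kappa_P=\sum_Bc_{PZ_B},\qquad c_P=\sum_B(-1)^{|B|}\kappa_{PZ_B}.
\end{equation}
A summand $\kappa_{PZ_B}$ is nonzero only if some term of $H$ acts on all of $B\cup\supp P$. This happens for at most $d2^k$ sets $B$. Replace every estimate of modulus at most $\eta$ by zero. The vanishing summands are then exact, and the others have error at most $2\eta$. Each $c_P$ is found to within $d2^{k+1}\eta$, which is at most $\epsilon$ for small $c$.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

Let $P,P'$ be anticommuting strings with the same flip set, and let $0<b\le1$. Consider
\begin{equation}
H_0=bP,\qquad H_1=b\,(P\cos\varphi+P'\sin\varphi).
\end{equation}
The unitary $G=e^{-\varphi PP'/2}$ is diagonal. It satisfies $H_1=GH_0G^\dagger$ and $\|G-\mathbb I\|\le\varphi/2$. Between two pulses, the kicked evolutions under $H_0$ and $H_1$ are conjugate by $G$, so they differ by at most $\varphi$. Also $\|H_1-H_0\|\le b\varphi$. The two unitaries of a run of duration $t$ with at most $m$ pulses thus differ by at most
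\begin{equation}\label{eq:Delta}
\Delta=\varphi\min(m+1,\,bt).
\end{equation}
Assume $\varphi(m+1)\le1$. By monotonicity of the fidelity, the two outcome distributions $\mu_0,\mu_1$ obey
\begin{equation}\label{eq:bhatt}
\sum_o\sqrt{\mu_0(o)\mu_1(o)}\ge1-\Delta^2/2\ge e^{-\Delta^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $P=X$ and $P'=Y$. Give each of $N$ noninteracting qubits the Hamiltonian $H_0$ or $H_1$, independently and uniformly. Suppose that a protocol identifies all $N$ choices with probability at least $1-\delta$, and that the sum of $\Delta^2$ over its runs never exceeds $\Sigma$.

Given the past, the posterior is a product over the qubits, and the outcomes of the next run on different qubits are independent. Let $\pi_j$ be the posterior probability of $H_1$ on qubit $j$, and let $s_j=\sqrt{\pi_j(1-\pi_j)}$. By Bayes' rule, a run multiplies the conditional expectation of $s_j$ by the left side of Eq.~\eqref{eq:bhatt}. By Jensen's inequality, the new value $s_j'$ satisfies $\mathbb E[s_j'^2]\ge e^{-2\Delta^2}s_j^2$.

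Let $\Sigma'$ be the part of the budget $\Sigma$ not yet spent. By conditional independence,
\begin{equation}
\mathcal M=\prod_{j=1}^N\bigl(1-e^{-2\Sigma'}s_j^2\bigr)
\end{equation}
is a bounded supermartingale. When the protocol stops, its conditional probability of success is at most
\begin{equation}
\prod_j\max(\pi_j,1-\pi_j)\le\prod_j(1-s_j^2)\le\mathcal M .
\end{equation}
Optional stopping gives $1-\delta\le(1-e^{-2\Sigma}/4)^N$. Hence $e^{-2\Sigma}\le8\delta/N$, and so $\Sigma\ge\ell/4$.

By Eq.~\eqref{eq:Delta}, we may take either $\Sigma=\varphi^2(m+1)^2\Ncop$ or $\Sigma=\varphi^2(m+1)b\,\Ttot$. Therefore
\begin{equation}\label{eq:lower}
\Ncop\ge\frac{\ell}{4\varphi^2(m+1)^2},\quad
\Ttot\ge\frac{\ell}{4\varphi^2(m+1)b}.
\end{equation}

For (a), set $m=0$, $b=\epsilon/\xi$ and $\varphi=7\xi$. An estimate that satisfies Eq.~\eqref{eq:guarantee} lies within $\epsilon+2\xi b=3\epsilon$ of the true single-qubit Hamiltonian. Since $\|H_1-H_0\|=2b\sin(\varphi/2)>6\epsilon$, it identifies the choice. For (b), set $b=1$ and $\varphi=3\epsilon$. The coefficients of $Y$ then differ by $\sin3\epsilon>2\epsilon$. In both cases Eq.~\eqref{eq:lower} gives the claim.
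\end{proof}

\begin{proof}[Proof of part (b) of the main result]
An incompatible $\mathcal P$ contains a pair $P,P'$ as above. Set all other coefficients to zero, and take $m=0$, $b=1$ and $\varphi=3\epsilon$. A successful protocol distinguishes $H_0$ from $H_1$. The preceding argument, with the whole system as a single factor, gives Eq.~\eqref{eq:lower} with $\ln(1/\delta)$ in place of $\ell$.
\end{proof}

\end{document}
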